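# Random Scaling under Bias of Unknown Size: A Sharp Stepsize Threshold for Uniformly Valid Online Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scaling builds confidence intervals from the iterates of a stochastic optimization method. Its theory requires the bias of the averaged iterate to be negligible against the standard error. Under nonlinear constraints, this fails for contrasts near the unknown normal space at the solution. We show that the unmodified interval can remain valid there, because the bias also enlarges its normalizer.

With stepsizes of order $t^{-\beta}$ and one constraint of nonzero mean curvature, the interval is asymptotically valid uniformly over all contrasts if and only if $\beta\ge\beta^\star$. The threshold depends only on the confidence level. At 95% it lies in $(0.87,0.92]$, and from about 99% upward it is given by an explicit integral criterion. For the choice $\beta=0.501$, the 90% interval has limiting coverage zero at a normal contrast.

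The same threshold governs smooth convex functionals of stochastic gradient descent whose gradient may vanish. It also governs convex quadratic functionals of a Gaussian mean, uniformly over all dimensions. Several curved constraints and indefinite functionals are covered when $\beta$ is close enough to one. The proofs combine a second-order functional central limit theorem with new inequalities for the random scaling statistic under a drift.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

with $c:\mathbb R^d\to\mathbb R^m$ and primal-dual solution $z^\star=(x^\star,\lambda^\star)$. Du, Zhu, Wu and Na (2025) solve (1) by stochastic sequential quadratic programming (SSQP), with stepsizes of order $t^{-\beta}$ for some $\beta\in(1/2,1)$. Given a contrast $w$, they set $Y_t=w^\top z_t$ and report the *random scaling interval*

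$$\bar Y_n\pm U\Big\{\frac1{n^3}\sum_{i=1}^n i^2(\bar Y_i-\bar Y_n)^2\Big\}^{1/2},\qquad \bar Y_i=\frac1i\sum_{t<i}Y_t.\tag{2}$$

The critical value is $U=5.323$ at 90% and $U=6.747$ at 95% (Abadir and Paruolo, 1997). They prove that (2) is asymptotically exact for each fixed $w$ outside the normal space $\mathcal N=\operatorname{Range}(\nabla c(x^\star)^\top)\times\{0\}$. The exponent $\beta$ does not appear in the limit.

For affine constraints, contrasts in $\mathcal N$ are known in advance and nothing is lost by excluding them. For nonlinear constraints, $\mathcal N$ depends on the unknown solution, so the user cannot check the exclusion. On the unit sphere, for example, $x_1^\star$ is an excluded target when $x^\star=e_1$. Near $\mathcal N$ the first-order variance tends to zero, while the curvature of the constraint leaves a bias of order $n^{-\beta}$. The ratio of bias to standard error then takes every value, however large $n$ is.

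This leads to a general question: is random scaling valid when the bias is not negligible? A bias that decays over time bends the path of the running averages, and so it widens (2). We determine when the widening makes up for the shift, whatever the size of the bias.

**(i) Limit theory in every direction.** We prove a second-order functional central limit theorem (Theorem 3.3). Along arbitrary sequences of contrasts, the limiting partial-sum processes have the form
$$\sigma_1W(r)+\sigma_2W'(r^{1-\beta})+hr^{1-\beta},$$
where $W$ and $W'$ are independent Brownian motions.

**(ii) A criterion for harmless bias.** To each time profile $b$ of a one-signed bias we attach a number $\Phi_b(U)$. For $U\ge9/2$, no multiple of $b$ lowers coverage if $\Phi_b(U)\ge\max\{9/2,\,U/2+5/4\}$, and some multiple lowers it if $\Phi_b(U)\le U/2$. For $U\ge10$ we give a necessary and sufficient condition (Theorem 4.1).

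**(iii) A sharp threshold.** Among all biases that decay at least as fast as $t^{-\beta}$, the pure power is least favorable (Theorem 4.2). This yields a threshold $\beta^\star$, which we locate in Theorem 4.3.

**(iv) Uniform inference.** Above the threshold, (2) is uniformly valid with no bias estimate, no bias bound and no change of critical value. Below it, uniform validity fails (Theorem 5.1). The plug-in Wald interval fails for every $\beta$.

**Related work on self-normalization and degenerate targets.** The pivot behind (2) is due to Kiefer, Vogelsang and Bunzel (2000); see also Shao (2010). Lee et al. (2022) brought it to averaged stochastic gradient descent (SGD). Recent work extends it to accelerated sketching (Du, Rebrova, Dereziński and Na, 2026) and to derivative-free constrained optimization (Ye and Na, 2026), where the normal directions are again excluded. These analyses rest on a centered Brownian limit.

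Offline inference at points where the first-order variance vanishes is studied by Drton and Xiao (2016) and Chen and Fang (2019). Kim and Ramdas (2024) obtain dimension-agnostic tests by sample splitting. The bias-aware intervals of Armstrong and Kolesár (2018) use a bound on the bias, and Kaplan and Liu (2024) use a bound on the mean squared error. Neither bound is available here.

Schruben (1982) used the partial-sum bridge to detect initialization bias. Closest in spirit to our inequalities is the theorem of Bakirov and Székely (2006) that Student's test stays conservative under unequal variances. We know of no earlier result showing that (2) keeps its level under a bias of unrestricted size.

The quadratic strong law underlying Theorem 3.3 goes back to Pelletier (1998), and Lamberton and Pagès (2002) prove related fluctuation results. Bias proportional to the stepsize is familiar from Dieuleveut, Durmus and Bach (2020).

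### 1.1 Organization and notation

Section 2 recalls the method, and Section 3 develops its second-order asymptotics. Section 4 studies random scaling under a drift. Section 5 gives the inference results, and Section 6 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The Lagrangian is $\mathcal L=f+\lambda^\top c$. We set $G_t=\nabla c(x_t)$, $G^\star=\nabla c(x^\star)$ and $\omega_t=z_t-z^\star$. The nominal coverage is $1-p$. Throughout, $a=1-\beta$, and $B(r)=W(r)-rW(1)$ is a Brownian bridge.

## 2 Stochastic Sequential Quadratic Programming

We use the scheme of Na and Mahoney (2025) and Du et al. (2025), with the Newton system solved exactly.

- **Step 1: Sample.** Draw an independent $\xi_t$ and set $\bar\nabla\mathcal L_t=(\nabla F(x_t;\xi_t)+G_t^\top\lambda_t,\ c(x_t))$. Let $\bar B_t$ be the average of the sampled Lagrangian Hessians in $x$ from the earlier steps, plus a predictable regularization.

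- **Step 2: Solve.** Compute $\Delta z_t$ from
$$K_t\Delta z_t=-\bar\nabla\mathcal L_t,\qquad K_t=\begin{pmatrix}\bar B_t&G_t^\top\\G_t&0\end{pmatrix}.$$

- **Step 3: Update.** Set $z_{t+1}=z_t+\bar\alpha_t\Delta z_t$ for any adapted stepsize $\bar\alpha_t\in[\beta_t,\beta_t+\chi_t]$. Here $\beta_t=c_\beta(t+1)^{-\beta}$ with $\beta\in(1/2,1)$, and $\chi_t=O(t^{-\chi})$ with $\chi>\beta+1/2$.

By SGD we mean the same recursion with $m=0$ and $K_t=I$.

**Remark 2.1.** With exact solves, the limiting covariance is efficient and singular. A sketching solver adds noise, which can make it nonsingular. In that case the limit theorem of Du et al. (2025) is already uniform in $w$, but the intervals have width of order $n^{-1/2}$ even along $\mathcal N$.

## 3 Second-Order Asymptotics of the Averaged Iterates

### 3.1 Assumptions

**Assumption 3.1.** The point $z^\star$ satisfies $\nabla\mathcal L(z^\star)=0$, the matrix $G^\star$ has full row rank, and $\nabla_x^2\mathcal L(z^\star)$ is positive definite on $\ker G^\star$. On a ball around $x^\star$:

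- $f$ and $c$ have Lipschitz Hessians;
- $F(\cdot;\xi)$ is twice continuously differentiable with unbiased derivatives;
- $\mathbb E\sup_x\|\nabla^2F(x;\xi)\|^2<\infty$, and $\sup_x\mathbb E\|\nabla F(x;\xi)\|^q<\infty$ for every $q$.

**Assumption 3.2.** Almost surely, every $K_t$ is invertible, $z_t\to z^\star$, and the regularization vanishes for large $t$.

The local analysis of Du et al. (2025) likewise starts from convergence to a regular solution. Our moment condition on the gradient is stronger than theirs, and it holds in their regression examples.

Let $K=\nabla^2\mathcal L(z^\star)$ for SSQ P and $K=I$ for SGD. Define
$$A=K^{-1}\nabla^2\mathcal L(z^\star),\qquad S=K^{-1}\operatorname{diag}\{\operatorname{cov}(\nabla F(x^\star;\xi)),0\}K^{-1},\qquad \Xi=A^{-1}SA^{-1}.$$
In both cases $A$ is symmetric positive definite, and for SSQP $A=I$. Let $\Lambda$ solve $A\Lambda+\Lambda A=S$. For symmetric $Q$, let $P_Q$ solve $AP_Q+P_QA=Q$.

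Put $s_n=\sum_{t<n}\beta_t\asymp n^a$. Let $Q_j$ be $\nabla^2c_j(x^\star)$, padded with zeros in the dual coordinates. We call $H_j=\operatorname{tr}(Q_j\Xi)$ the *mean curvature* of constraint $j$.

### 3.2 A second-order functional central limit theorem

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, the following hold jointly, as processes in $r\in[0,1]$ and for all symmetric $Q$:
$$\frac1{\sqrt n}\sum_{t<nr}\omega_t\Rightarrow\Xi^{1/2}W_{d+m}(r),\qquad \frac1{\sqrt{s_n}}\sum_{t<nr}\{\omega_t^\top Q\omega_t-\beta_t\operatorname{tr}(Q\Lambda)\}\Rightarrow W_Q(r^a).$$
Here $W_{d+m}$ is a standard Brownian motion. The $W_Q$ are jointly Brownian, linear in $Q$ and independent of $W_{d+m}$, with variance parameter $4\operatorname{tr}(P_QSP_Q\Lambda)$. For SSQP, almost surely,
$$\sum_{t<n}\nabla c_j(x^\star)^\top(x_t-x^\star)=\frac{H_j}4s_n-\frac12\sum_{t<n}\{\omega_t^\top Q_j\omega_t-\beta_t\operatorname{tr}(Q_j\Lambda)\}+o(\sqrt{s_n}).\tag{3}$$

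At a normal contrast with nonzero mean curvature, the drift in (3) dominates.

**Corollary 3.4.** For SSQP, let $w=(G^{\star\top}u,0)$ with $u^\top H\ne0$. The error of $\bar Y_n$, divided by the normalizer in (2), converges in absolute value and in probability to
$$\Big\{\frac{3(3-2\beta)(3-\beta)}{2\beta^2}\Big\}^{1/2}.$$
The Wald interval centered at $\bar Y_n$ with plug-in covariance $K_n^{-1}\operatorname{diag}(\hat S_n,0)K_n^{-1}$, where $\hat S_n=O_P(1)$, has coverage tending to zero for every $\beta$ and every level.

The experiments of Du et al. (2025) use $\beta=0.501$, for which this constant is about $5.46$. The 90% interval therefore has limiting coverage zero at such a contrast. The 95% interval has limiting coverage one there, but Theorem 5.1 shows that it undercovers at nearby contrasts.

## 4 Random Scaling under Bias

Identify a bounded function $y$ on $[0,1]$ with the point $(y(1),y)$ of $\mathbb H=\mathbb R\times L^2[0,1]$. Define
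$$\mathcal E=\{y:|y(1)|\ge U\|y(r)-ry(1)\|_2\},\qquad R(y)=\mathbb P(W+y\in\mathcal E).$$
Thus $R(y)$ is the limiting noncoverage of (2) when the standardized partial sums converge to $W+y$. In particular, $R(0)=p$.

A *bias profile* is the distribution function $b$ of a probability measure on $[0,1]$. It describes how a bias of constant sign accumulates during the run. We call $b$ *harmless* if $R(hb)\le p$ for every $h\in\mathbb R$. Set
$$b_j=\sqrt2\int\cos(\pi jr)\,db(r),\qquad \Phi_b(\theta)=1+\sum_{j\ge1}\frac{\theta^2b_j^2}{\theta^2+\pi^2j^2}.$$
This quantity measures how strongly the bias appears in the normalizer.

Let $\Theta$ be a random variable on $(U,\infty)$ with density proportional to $\{\theta(\theta^2-U^2)\sinh\theta\}^{-1/2}$. Consider the condition
$$\mathbb E\,\Phi_b(\Theta)\ge\mathbb E\,\frac{1+\Theta\coth\Theta}2.\tag{4}$$

**Theorem 4.1 (Harmless bias).** Let $U\ge9/2$ and let $b$ be a bias profile.

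(a) If $\Phi_b(U)\ge\ell_0:=\max\{9/2,\,U/2+5/4\}$, then for every $h$,
$$R(hb)\le p\exp\{-(\Phi_b(U)-\ell_0)h^2/3\}.$$

(b) If $b$ is harmless, then (4) holds, and consequently $\Phi_b(U)\ge\frac U2+\frac U{2(U+1)}$.

(c) If $U\ge10$, then $b$ is harmless if and only if (4) holds.

The range $U\ge9/2$ includes every confidence level of at least 90%. The value $U=10$ corresponds to about 99%.

The constant profile $\mathbf 1$ is the limiting shape of an initial transient, and of any bias proportional to $1/t$ in the running average. It has $\Phi_{\mathbf 1}(U)=U\coth U$. At 95%, part (a) gives $R(h\mathbf 1)\le0.05\,e^{-0.7h^2}$. Such a bias can only increase the limiting coverage.

The next result reduces an infinite-dimensional class of biases to one parameter.

**Theorem 4.2 (Least favorable bias).** Let $U>0$ and $a\in[0,1]$. If $y$ is bounded and measurable, with $y(1)=h\ge0$ and $y(r)\ge hr^a$ for all $r\in(0,1]$, then $R(\pm y)\le R(hr^a)$.

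The hypothesis says that the bias of the running average at time $rn$ is at least $r^{-\beta}$ times its final value. No smoothness or monotonicity is required.

**Theorem 4.3 (The threshold).** For each $U\ge9/2$ there are constants $3/4<\beta^\star\le\beta^{\star\star}<1$ with the following properties.

(a) The profile $r^{1-\beta}$ is harmless if and only if $\beta\ge\beta^\star$. If $U\ge10$, then $\beta^\star$ is the smallest $\beta$ for which this profile satisfies (4).

(b) For $p=0.05$, we have $0.87<\beta^\star\le0.92$. As $p\to0$,
$$1-\beta^\star\sim\frac{\log2}{2\log\log(1/p)}.$$

(c) If $\beta\ge\beta^{\star\star}$, then for every $(\sigma_1,\sigma_2,h)\ne0$,
$$\mathbb P\{\sigma_1W(r)+\sigma_2W'(r^a)+hr^a\in\mathcal E\}\le p.$$

## 5 Uniformly Valid Online Inference

We call (2) *uniformly valid* over a family of targets if
$$\liminf_{n\to\infty}\ \inf_{\text{targets}}\ \mathbb P(\text{interval (2) contains the target})\ge1-p.$$
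We consider three families, each with a distinguished *definite case*. In the first two, the problem is fixed, Assumptions 3.1 and 3.2 hold, and $\operatorname{cov}(\nabla F(x^\star;\xi))\succ0$.

**(A) All contrasts under SSQP.** Take $Y_t=w^\top z_t$ with target $w^\top z^\star$, for all $w\in\mathbb R^{d+m}$. Suppose that the affine constraints hold at $x_0$ and that at least one constraint is nonlinear. Suppose also that no nontrivial combination of the Hessians at $x^\star$ of the nonlinear constraints vanishes as a quadratic form on $\ker G^\star$.

In the definite case there is one nonlinear constraint, and its mean curvature is nonzero. This covers the intersection of a sphere with an affine space considered by Du et al. (2025), when the method starts in the affine space.

**(B) Smooth functionals under SGD.** Take $Y_t=\psi(x_t)$ with target $\psi(x^\star)$. The family consists of all $\psi$ with $\|\nabla^2\psi(x^\star)\|=1$ and $M$-Lipschitz Hessian, for a fixed $M$. The gradient $\nabla\psi(x^\star)$ is unrestricted and may vanish. In the definite case, $\nabla^2\psi(x^\star)\succeq0$.

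**(C) Quadratic functionals in every dimension.** Let $\xi\sim N(\mu,\Sigma)$, and let $\psi$ be a polynomial of degree at most two. Apply SSQP with $\bar\alpha_t=\beta_t$ to
$$\min_{x',y}\ \tfrac12\mathbb E\|x'-\xi\|^2\quad\text{s.t.}\quad\psi(x')-y=0.$$
Start from one extra observation $x_0'$, with $y_0=\psi(x_0')$, $\lambda_0=0$ and $\bar B_0=\operatorname{diag}(I,0)$, and use no regularization. Take $Y_t=y_t$ with target $\psi(\mu)$. The family ranges over all dimensions and all $\mu$, $\Sigma$ and $\psi$. In the definite case, $\psi$ is convex.

**Theorem 5.1.** Let $U\ge9/2$. For each of (A), (B) and (C):

(a) In the definite case, (2) is uniformly valid if and only if $\beta\ge\beta^\star$.

(b) In the general case, (2) is uniformly valid if $\beta\ge\beta^{\star\star}$.

In (A), the condition $\beta\ge\beta^\star$ is necessary whenever $H\ne0$, regardless of the initial point and the number of constraints.

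In (C), the sample size needed to bring coverage within a given tolerance of $1-p$ does not depend on the dimension, the covariance or the functional. This holds even though the ratio of bias to standard error is unbounded over the family.

In (A), the proof shows that the width of (2) is
$$O_P\big(\sqrt{w^\top\Xi w/n}+\|w\|n^{-\beta}\big)$$
uniformly in $w$. For a fixed contrast outside $\mathcal N$, the limiting coverage and rescaled width do not depend on $\beta$. Raising $\beta$ above the threshold therefore costs nothing to first order.

## 6 Conclusion and Future Work

Pointwise limit theory treats all exponents $\beta\in(1/2,1)$ alike. Uniform validity separates them at a threshold that depends only on the confidence level. Above it, random scaling absorbs a curvature bias of any size, and below it some targets are undercovered.

Three questions remain open.

- We proved that (4) is sufficient only for $U\ge10$. At 95%, the threshold is therefore bracketed rather than computed.
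- The constant $\beta^{\star\star}$ comes from a compactness argument. We do not know its value or whether it equals $\beta^\star$.
- Our results are asymptotic. Since $s_n$ grows slowly when $\beta$ is near one, finite-sample bounds and a rule for choosing $c_\beta$ would be useful.

## Appendix A. Preparation Lemmas and Preliminaries

Write $X_t\prec u_t$, or $X_t=O_\prec(u_t)$, if $\|X_t\|=O(u_tt^\epsilon)$ almost surely for every $\epsilon>0$. Let $\mathcal F_t$ be the history through step $t$. Martingale differences $\zeta_t$ have *scale* $\sigma_t$ if $\sigma_t$ is predictable and $\mathbb E[\|\zeta_t\|^q\mid\mathcal F_{t-1}]\le C_q\sigma_t^q$ for all $q$.

**Lemma A.1.** Let $\gamma\ge0$.

(a) Suppose $d_t\ge0$ and $d_{t+1}\le(1-\kappa\beta_t)d_t+\beta_tr_t$ for large $t$, where $\kappa>0$ and $r_t\prec t^{-\gamma}$. Then $d_t\prec t^{-\gamma}$.

(b) If $\zeta_t$ has scale $\sigma_t\prec t^{-\gamma}$, then $\zeta_t\prec t^{-\gamma}$ and $\sum_{t<n}\zeta_t\prec1+n^{1/2-\gamma}$. Moreover, the solution of $v_{t+1}=(I-\beta_tA)v_t+\beta_t\zeta_t$ satisfies $v_t\prec t^{-\gamma}\sqrt{\beta_t}$.

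(c) If $X_t\prec t^{-\gamma}$ with $\gamma\le\beta$, then $\sum_{t<n}(X_{t+1}-X_t)/\beta_t\prec n^{\beta-\gamma}$.

*Proof.* (a) Since $t\beta_t\to\infty$, the sequence $Ct^{-\gamma+\epsilon}$ is eventually a supersolution when $C$ is large.

(b) Replace $\zeta_t$ by zero when $\sigma_t>(t+1)^{-\gamma+\epsilon}$. This changes finitely many terms, and their effect on $v_t$ decays faster than any power. Burkholder's inequality bounds the $L^q$ norms of the three modified quantities by $C_q$ times the stated rates, with an extra factor of order $t^{\epsilon}\log t$. Markov's inequality with large $q$ and Borel–Cantelli finish the proof.

(c) Sum by parts, using $\beta_t^{-1}-\beta_{t-1}^{-1}=O(t^{\beta-1})$. ∎

**Lemma A.2.** Let $b$ be a bias profile, $N_h=\|B+h(b-r)\|_2$ and $D(\theta)=(\theta/\sinh\theta)^{1/2}$. Let $Z$ be an independent standard normal variable.

(a) The function $\Phi_b(\theta)$ is nondecreasing, and $\Phi_b(\theta)/\theta$ is nonincreasing.

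(b) For $\nu>0$,
$$\mathbb P(|Z|\ge\nu UN_h)=p\,\mathbb E\Big[\frac{D(\nu\Theta)}{D(\Theta)}e^{-h^2(\Phi_b(\nu\Theta)-1)/2}\Big].\tag{5}$$

(c) The variable $\Theta-U$ is stochastically smaller than $\chi_1^2$. If $U\ge10$, it is stochastically larger than $\chi_1^2/1.16$.

*Proof.* (a) The first claim follows from the definition. For the second, write $\Phi_b(\theta)=\iint k_\theta\,db\,db$, where $k_\theta$ is the Neumann Green kernel of $1-\theta^{-2}\partial_r^2$ on $[0,1]$. The method of images gives
$$k_\theta(r,s)=\frac\theta2\sum_{i\in\mathbb Z}\big(e^{-\theta|r-s+2i|}+e^{-\theta|r+s+2i|}\big),$$
so $k_\theta/\theta$ is nonincreasing in $\theta$.

(b) Expansion in sines gives $N_h^2=\sum_j(Z_j+hb_j)^2/(\pi j)^2$ with independent standard normal $Z_j$. Hence
$$\mathbb Ee^{-\theta^2N_h^2/2}=D(\theta)e^{-h^2(\Phi_b(\theta)-1)/2}.$$
Insert this into Craig's (1991) formula
$$\mathbb P(|Z|\ge q)=\frac2\pi\int_0^{\pi/2}e^{-q^2/(2\sin^2\phi)}\,d\phi$$
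and substitute $\theta=U/\sin\phi$. The case $h=0$, $\nu=1$ identifies the normalizing constant as $p$.

(c) The density of $\Theta$ is $(\theta-U)^{-1/2}g(\theta)$, where
$$-2(\log g)'=\coth\theta+\frac1\theta+\frac1{\theta+U}.$$
This is at least $1$, and it is at most $1.16$ when $U\ge10$. Both claims follow from monotone likelihood ratios. ∎

**Lemma A.3.** For $0<a<1/2$, let $C_a=\Gamma(1+a)^2(1+\sec\pi a)/2$. The profile $b(r)=r^a$ satisfies
$$-\frac{a^2}{1-2a}\le\Phi_b(\theta)-C_a\theta^{1-2a}\le\frac\theta2\Big(\frac1{\sinh\theta}+\frac{3a}{2\theta}\Big)^2.$$

*Proof.* Extend $db=ar^{a-1}dr$ to the half-line. The Neumann kernel there is $k^\infty_\theta=\frac\theta2(e^{-\theta|r-s|}+e^{-\theta(r+s)})$. Beta and gamma integrals give $\iint k_\theta^\infty\,db\,db=C_a\theta^{1-2a}$.

On either domain, the double integral of the Green kernel equals
$$\sup_g\Big\{2\int g\,db-\int(g^2+g'^2/\theta^2)\,dr\Big\}.$$
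The part of this functional over $[1,\infty)$ is at most $\int_1^\infty b'^2\,dr=a^2/(1-2a)$. This proves the lower bound.

On $[0,1]^2$ we have $k_\theta=k_\theta^\infty+\theta(\coth\theta-1)\cosh(\theta r)\cosh(\theta s)$. Termwise integration gives
$$\int_0^1\cosh(\theta r)\,db\le1+\frac{3a\sinh\theta}{2\theta}.$$
The upper bound follows from $k_\theta^\infty\ge0$ and $(\coth\theta-1)\sinh^2\theta\le1/2$. ∎

## Appendix B. Proofs of Main Theorems

### B.1 Proof of Theorem 3.3

**Linearization.** For SSQP, the Hessian errors at times when $x_t$ is near $x^\star$ are martingale differences with bounded conditional variance. There are only finitely many other times. By the martingale strong law,
$$\|K_t-K\|\le O_\prec(t^{-1/2})+C\Big(\|\omega_t\|+\frac1t\sum_{i<t}\|\omega_i\|\Big)\to0.\tag{6}$$
For SGD, (6) is trivial.

Let $\zeta_t=-K_t^{-1}(\bar\nabla\mathcal L_t-\nabla\mathcal L(z_t))$ when $\omega_t$ and $K_t-K$ lie in small fixed balls, and let $\zeta_t=0$ otherwise. These are martingale differences of constant scale. For large $t$,
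$$\Delta z_t=-A\omega_t+\zeta_t+\rho_t,\qquad\|\rho_t\|\le C(\|K_t-K\|+\|\omega_t\|)\|\omega_t\|.$$
In particular, $\Delta z_t\prec1$ and $\rho_t=o(\|\omega_t\|)$.

Let $v_0=0$ and $v_{t+1}=(I-\beta_tA)v_t+\beta_t\zeta_t$, so that $v_t\prec\sqrt{\beta_t}$. For some $\kappa>0$, the distance $d_t=\|\omega_t-v_t\|$ eventually satisfies
$$d_{t+1}\le(1-2\kappa\beta_t)d_t+\beta_t\|\rho_t\|+\chi_t\|\Delta z_t\|.$$
Using $\|\rho_t\|\le\kappa(d_t+\|v_t\|)$ and Lemma A.1(a), we obtain $\omega_t\prec\sqrt{\beta_t}$. Then (6) gives $K_t-K\prec\sqrt{\beta_t}$, and so $\rho_t\prec\beta_t$.

Fix $0<\eta<\min\{\beta-\frac12,\ \chi-\beta-\frac12,\ \frac a2\}$. A second application of Lemma A.1(a) gives
$$\omega_t-v_t=O(t^{-1/2-\eta})\quad\text{almost surely}.\tag{7}$$
The gradient covariance is locally Lipschitz by Assumption 3.1. Hence
$$S_t:=\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_{t-1}]=S+O_\prec(\sqrt{\beta_t}).$$

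Put $\varepsilon_t=\sqrt{\beta_t}(t+1)^{-1/2-\eta}$. Terms of size $O_\prec(\varepsilon_t)$ sum to $o(\sqrt{s_n})$. They include $\beta_t^{3/2}$, $\chi_t/\sqrt{\beta_t}$ and $\omega_t\omega_t^\top-v_tv_t^\top$.

**Martingale representations.** Summing the recursion for $v_t$ and applying Lemma A.1(c) gives
$$\sum_{t<n}v_t=A^{-1}\sum_{t<n}\zeta_t+o(\sqrt n).$$
By (7), the same holds for $\sum_{t<n}\omega_t$.

Let $P=P_Q$ and $X_t=v_t^\top Pv_t\prec\beta_t$. Then
$$\frac{X_{t+1}-X_t}{\beta_t}=-v_t^\top Qv_t+2v_t^\top P\zeta_t+\beta_t\zeta_t^\top P\zeta_t+O_\prec(\beta_t^{3/2}).$$
The left side sums to $O_\prec(1)$. So does $\beta_t\{\zeta_t^\top P\zeta_t-\operatorname{tr}(PS_t)\}$, by Lemma A.1(b). Since $\operatorname{tr}(PS)=\operatorname{tr}(Q\Lambda)$, almost surely
$$\sum_{t<n}\{v_t^\top Qv_t-\beta_t\operatorname{tr}(Q\Lambda)\}=2\sum_{t<n}v_t^\top P\zeta_t+o(\sqrt{s_n}).\tag{8}$$
On the left, $v_t$ may be replaced by $\omega_t$.

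**Weak convergence.** The right side of (8) is $O_\prec(\sqrt{s_n})$, so $s_n^{-1}\sum_{t<n}v_tv_t^\top\to\Lambda$ almost surely. Therefore
$$\frac1n\sum_{t<nr}S_t\to rS,\qquad\frac4{s_n}\sum_{t<nr}v_t^\top PS_tPv_t\to4r^a\operatorname{tr}(PSP\Lambda).$$
The cross-variation satisfies
$$\sum_{t<n}S_tPv_t=SP\sum_{t<n}v_t+O_\prec(s_n)=o(\sqrt{ns_n}).$$
The sums of conditional fourth moments of the normalized increments tend to zero. The martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33) then gives joint convergence to the continuous Gaussian martingale with these covariations. The almost sure remainder bounds hold uniformly in $r$ after normalization.

**The normal component.** For SSQP, fix $j$ and let $N_t=\nabla c_j(x^\star)^\top(x_t-x^\star)$. Let $g_t=\nabla c_j(x_t)-\nabla c_j(x^\star)$, padded with zeros. Since $G_t\Delta x_t=-c(x_t)$, Taylor expansion gives
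$$\nabla c_j(x^\star)^\top\Delta x_t=-c_j(x_t)-g_t^\top\Delta z_t=-N_t+\tfrac12v_t^\top Q_jv_t-g_t^\top\zeta_t+O_\prec(\varepsilon_t).$$
This quantity is $O_\prec(\sqrt{\beta_t})$, so the stepsize gap contributes only $O_\prec(\varepsilon_t)$ to
$$\frac{N_{t+1}-N_t}{\beta_t}=-N_t+\tfrac12v_t^\top Q_jv_t-g_t^\top\zeta_t+O_\prec(\varepsilon_t).\tag{9}$$
Lemma A.1(a,b) gives $N_t\prec\beta_t$, and so the left side of (9) sums to $O_\prec(1)$. Also $g_t-Q_jv_t\prec t^{-1/2-\eta}$, so $\sum_{t<n}(g_t-Q_jv_t)^\top\zeta_t\prec1$. Thus
$$\sum_{t<n}N_t=\tfrac12\sum_{t<n}v_t^\top Q_jv_t-\sum_{t<n}v_t^\top Q_j\zeta_t+o(\sqrt{s_n}).$$
Now (8), with $P=Q_j/2$ and $\Lambda=\Xi/2$, gives (3). ∎

### B.2 Proof of Corollary 3.4

By (3), the partial sums divided by $s_n$ converge to $u^\top Hr^a/4$. The first claim follows from
$$\|r^a-r\|_2^2=\frac{2(1-a)^2}{3(2a+1)(a+2)}.$$
For the second, $w=K_n(0,u)+((G^\star-G_n)^\top u,0)$. The primal block of $K_n^{-1}w$ is therefore $O_\prec(\sqrt{\beta_n})$. The Wald half-width is $O_P(n^{-(1+\beta)/2+\epsilon})$ for every $\epsilon>0$, while the error has exact order $n^{-\beta}$. ∎

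### B.3 Proof of Theorem 4.1

Write $\Phi=\Phi_b$. Since $W(1)$ is independent of $B$, we have $R(hb)=\mathbb P(|Z+h|\ge UN_h)$. We bound the noncentral numerator by a central one with larger variance, in a way that is exact to first order in $h^2$.

**A general bound.** The expansion $\coth y-1/y=\sum_{j\ge1}2y/(y^2+\pi^2j^2)$ shows that this function has derivative at most $1/3$. Equivalently, $\tanh y\le y/\sqrt{1+2y^2/3}$ for $y\ge0$. Integrating, and then using the arithmetic-geometric mean inequality, gives for every $k>0$
$$\log\cosh y\le\tfrac32\Big(\sqrt{1+2y^2/3}-1\Big)\le\frac{y^2}{2k}+J(k),\qquad J(k)=\tfrac34\Big(k+\frac1k-2\Big).$$

Let $\epsilon\in(0,1)$ and $\nu=1-\epsilon$, and suppose $h^2=k(1-\nu^2)$. With $\varphi$ the standard normal density, the density of $|Z+h|$ satisfies
$$2\varphi(q)e^{-h^2/2}\cosh(hq)\le2\varphi(\nu q)e^{J(k)-h^2/2}.$$
Integrate over $q\ge UN_h$, apply (5), and use $\Phi(\nu\theta)\ge\nu\Phi(\theta)$. This gives
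$$\frac{R(hb)}p\le e^{J(k)}\,\mathbb E\big[M_\epsilon(\Theta)e^{-\lambda\Phi(\Theta)}\big],\qquad M_\epsilon(\theta)=\Big(\frac{\sinh\theta}{\nu\sinh\nu\theta}\Big)^{1/2},\quad\lambda=\frac{\nu h^2}2.$$
The first factor in the expectation increases with $\Theta$ and the second decreases. With $L(\epsilon)=\log\mathbb EM_\epsilon(\Theta)$, Chebyshev's association inequality gives
$$\log\frac{R(hb)}p\le J(k)+L(\epsilon)+\log\mathbb Ee^{-\lambda\Phi(\Theta)}.\tag{10}$$

For a number $\ell\ge9/2$, choose
$$k=\frac1{1-2\ell\epsilon/3},\qquad0<\epsilon<\frac3{2\ell}\le\frac13.$$
As $\epsilon$ varies, $h^2=k\epsilon(2-\epsilon)$ takes every positive value. Also $\lambda=k\epsilon(1-\epsilon)(1-\epsilon/2)$. Direct expansion gives
$$J(k)+\ell\epsilon-\lambda\ell=-k\ell\epsilon^2\Big(\frac\ell3-\frac32+\frac\epsilon2\Big)\le0.\tag{11}$$

**Proof of (a).** Take $\ell=\ell_0$. The ratio $(1-e^{-2\theta})/(1-e^{-2\nu\theta})$ decreases in $\theta$, so $M_\epsilon(\theta)\le M_\epsilon(U)e^{\epsilon(\theta-U)/2}$ for $\theta\ge U$. Lemma A.2(c) gives $\mathbb Ee^{\epsilon(\Theta-U)/2}\le\nu^{-1/2}$. Hence
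$$L(\epsilon)\le-\log(1-\epsilon)+\frac{U\epsilon}2\coth\frac{2U}3\le\Big(\frac U2+\frac54\Big)\epsilon\le\ell\epsilon.$$
Here we used $-\log(1-\epsilon)\le1.22\epsilon$ for $\epsilon\le1/3$, and $U/(e^{4U/3}-1)\le0.02$.

Since $\Phi(\Theta)\ge\Phi(U)$, (10) and (11) give $\log(R(hb)/p)\le-\lambda(\Phi(U)-\ell_0)$. Finally, $\lambda\ge h^2/3$.

**Proof of (b).** Take $\nu=(1+h^2)^{-1/2}$. Taylor expansion gives, uniformly in $q\ge0$,
$$\mathbb P(|Z+h|\ge q)=\mathbb P(|Z|\ge\nu q)+O(h^4).$$
Apply (5) and differentiate in $h^2$ at zero. This is justified because $\Theta$ has an exponential tail and $0\le\theta\Phi'\le\Phi=O(\theta)$. Since $-\theta D'/D=(\theta\coth\theta-1)/2$, we obtain
$$\frac{R(hb)}p=1+\frac{h^2}2\,\mathbb E\Big[\frac{1+\Theta\coth\Theta}2-\Phi(\Theta)\Big]+o(h^2).$$
So a harmless profile satisfies (4). By Lemma A.2(a), (4) implies $\Phi(U)\,\mathbb E\Theta/U\ge(1+\mathbb E\Theta)/2$. The stated bound follows from $\mathbb E\Theta\le U+1$.

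**Proof of (c).** Assume (4) and $U\ge10$. If $\Phi(U)\ge5U/8$, then (a) applies, so suppose $\Phi(U)<5U/8$. Take $\ell=\mathbb E(1+\Theta\coth\Theta)/2$. Lemma A.2(c) gives $\ell\ge5.9$, and hence $\nu\ge0.745$.

We first bound $L$. We have $L(0)=0$ and $L'(0)=\ell$. The second derivative $L''$ is the mean of $\partial_\epsilon^2\log M_\epsilon$ plus the variance of $\partial_\epsilon\log M_\epsilon$, both under the law of $\Theta$ tilted by $M_\epsilon$. These derivatives are
$$\partial_\epsilon\log M_\epsilon=\frac1{2\nu}+\frac\theta2\coth\nu\theta,\qquad\partial_\epsilon^2\log M_\epsilon=\frac1{2\nu^2}+\frac{\theta^2}{2\sinh^2\nu\theta}.$$
The first is $\frac12$-Lipschitz in $\theta$. Under the tilted law, $\Theta-U$ is stochastically smaller than $\chi_1^2/\nu$, by the proof of Lemma A.2(c). Therefore
$$L''\le\frac1{2\nu^2}+0.001+\frac3{4\nu^2}\le2.26,\qquad L(\epsilon)\le\ell\epsilon+1.13\epsilon^2.$$

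Next let $Y=\Phi(\Theta)-\Phi(U)$. By Lemma A.2(a), $0\le Y\le\frac58(\Theta-U)$. Hence $\mathbb EY\le5/8$ and $\mathbb EY^2/2\le0.59$. Using (4) and $e^{-x}\le\min\{1,\,1-x+x^2/2\}$ for $x\ge0$, we get
$$\log\mathbb Ee^{-\lambda\Phi(\Theta)}\le-\lambda\ell+\min\{0.59\lambda^2,\ 5\lambda/8\}.$$
Combining this with (10) and (11),
$$\log\frac{R(hb)}p\le1.13\epsilon^2+\min\Big\{0.59\lambda^2,\frac{5\lambda}8\Big\}-k\ell\epsilon^2\Big(\frac\ell3-\frac32+\frac\epsilon2\Big).$$

- If $1\le k\le4$, use $\lambda\le k\epsilon$. The right side is at most $\epsilon^2(1.13+0.59k^2-2.75k)$, which is negative.
- If $k>4$, then $\ell\epsilon\ge9/8$. Also $\lambda\le k\epsilon(1-\epsilon)$ and $1.13\epsilon^2\le0.29k\epsilon^2$. The right side is at most
$$k\epsilon\Big(\frac{37}{16}-\frac{3\ell}8-0.89\epsilon\Big)\le k\epsilon\Big(\frac{37}{16}-\frac{3\ell}8-\frac1\ell\Big),$$
which is negative for $\ell\ge5.9$.

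Thus $b$ is harmless. ∎

### B.4 Proof of Theorem 4.2

By symmetry, it suffices to treat $+y$. Put $g(r)=h(r^a-r)$, which is nonnegative and concave, and $\delta=y-hr^a\ge0$. Since $W(1)$ is independent of $B$, it is enough to show that for every $\rho>0$,
$$\mathbb P(\|B+g+\delta\|_2\le\rho)\le\mathbb P(\|B+g\|_2\le\rho).\tag{12}$$
These norms have no atoms. By approximation in $L^2$ we may take $\delta$ continuous. By convergence of Riemann sums, it then suffices to prove (12) for the vectors of values at $i/k$, $0<i<k$, with the Euclidean norm.

The vector $B+g$ has density
$$\phi(x)\propto\exp\Big(-k\sum_ix_i^2+k\sum_ix_ix_{i+1}+\sum_i\gamma_ix_i\Big),$$
where $\gamma_i=k(2g_i-g_{i-1}-g_{i+1})$ with $g_0=g_k=0$. Concavity and nonnegativity give $\gamma_i\ge0$.

The first sum is constant on the sphere $\|x\|=\rho$. Expand the exponential of the other two sums as a power series. Its coefficients are nonnegative, and every monomial has a nonnegative integral over the sphere. Hence $\int_{\|x\|=\rho}x_i\phi(x)\,dS\ge0$ for every $i$. This is the argument behind the first inequality of Griffiths (1967).

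Let $P(s)=\int_{\|x\|\le\rho}\phi(x-s\delta)\,dx$. The divergence theorem gives
$$P'(0)=-\frac1\rho\int_{\|x\|=\rho}\delta^\top x\,\phi(x)\,dS\le0.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $P$ is log-concave. Therefore $P(1)\le P(0)$, which is (12). ∎

### B.5 Proof of Theorem 4.3

**Proof of (a).** By Theorem 4.2, $R(hr^a)$ is nondecreasing in $a$. It is also continuous in $a$. So the exponents for which $r^a$ is harmless form a closed interval $[0,a^\star]$, and we put $\beta^\star=1-a^\star$.

As $a\to0$, we have $\Phi_{r^a}(U)\to U\coth U>\ell_0$. Hence $a^\star>0$ by Theorem 4.1(a). At $a=1/4$ we have $C_a<1$, and Lemma A.3 gives $\Phi_{r^a}(U)\le\sqrt U+0.03<U/2$. Hence $a^\star<1/4$ by Theorem 4.1(b). The last assertion of (a) is Theorem 4.1(c).

**Proof of (b).** Let $U=6.747$.

- For $a=0.08$, we have $C_a\approx0.9360$ and $U^{1-2a}\approx4.971$. Lemma A.3 gives $\Phi_{r^a}(U)>4.64>\ell_0$, so the profile is harmless.
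- For $a=0.13$, we have $C_a\approx0.9231$ and $U^{1-2a}\approx4.107$. Lemma A.3 gives $\Phi_{r^a}(U)<3.80<\frac U2+\frac U{2(U+1)}$, so the profile is not harmless.

For the asymptotic formula, take $a=\gamma\log2/(2\log U)$ with $\gamma>0$ fixed. Lemma A.3 gives $\Phi_{r^a}(U)/U\to2^{-\gamma}$ as $U\to\infty$. By Theorem 4.1, the profile is eventually harmless if $\gamma<1$ and eventually not harmless if $\gamma>1$. Finally, $p=\frac2\pi\int_0^{\pi/2}D(U/\sin\phi)\,d\phi$ gives $\log(1/p)\sim U/2$.

**Proof of (c).** We first show that there is a bounded quadratic form $\mathcal Q$ on $\mathbb H$ such that
$$|R(y)-p-\mathcal Q(y)|\le C\|y\|_{\mathbb H}^4\quad\text{for all }y.\tag{13}$$
The event $W+y\in\mathcal E$ can be written as $\sum_{j\ge0}\gamma_j(Z_j+y_j)^2\ge0$. Here $\gamma_0=1$, $\gamma_j=-U^2/(\pi j)^2$ for $j\ge1$, the $y_j$ are linear in $y$, and $\sum_j|\gamma_j|y_j^2\le C\|y\|_{\mathbb H}^2$.

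The characteristic function of this sum is $\phi_0(s)e^{\kappa_y(s)}$, where $\phi_0$ decays faster than any power and
$$\kappa_y(s)=\sum_j\frac{is\gamma_jy_j^2}{1-2is\gamma_j}.$$
We have $\operatorname{Re}\kappa_y\le0$ and $|\kappa_y(s)|\le C|s|\|y\|_{\mathbb H}^2$. Now (13) follows from $|e^\kappa-1-\kappa|\le|\kappa|^2/2$ and the inversion formula
$$R(y)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\{\phi_0(s)e^{\kappa_y(s)}\}\frac{ds}s.$$
Theorem 4.1(a) gives $R(h\mathbf 1)\le pe^{-\kappa_0h^2}$ for some $\kappa_0>0$. In particular, $\mathcal Q(\mathbf 1)<0$.

Suppose that the inequality in (c) fails along a sequence $a_k\to0$. Since $\mathcal E$ is a cone, we may write the offending process as $W+\lambda_kY_k$. Here $\lambda_k\in(0,\infty]$, the value $\infty$ means that $W$ is absent, and
$$Y_k(r)=\cos\phi_k\,W'(r^{a_k})+\sin\phi_k\,r^{a_k}.$$
Along a subsequence, $\lambda_k\to\lambda$ and $\phi_k\to\phi$. Then $Y_k\to X\mathbf 1$ in $L^4(\mathbb H)$, where $X=\cos\phi\,W'(1)+\sin\phi$. This variable is almost surely nonzero, and $\mathbb EX^2=1$.

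- If $\lambda=0$, then by (13) the probability is $p+\lambda_k^2\{\mathcal Q(\mathbf 1)+o(1)\}$, which is eventually below $p$.
- If $0<\lambda<\infty$, the probability tends to $\mathbb ER(\lambda X\mathbf 1)<p$.
- If $\lambda=\infty$, the probability tends to zero, because $\|1-r\|_2^{-1}=\sqrt3<U$.

Each case is a contradiction. ∎

### B.6 Proof of Theorem 5.1

Take any sequence of targets from the family, and let $X_n(r)=\sum_{t<nr}(Y_t-\text{target})$. In each family we find deterministic numbers $\tau_n\ge0$ with the following property. If $\tau_n=0$, then $X_n=0$ and the interval covers. Otherwise, every subsequence has a further subsequence along which
$$X_n/\tau_n\Rightarrow\sigma_1W(r)+\sigma_2W'(r^a)+hr^a\quad\text{in }\mathbb H,\tag{14}$$
with $(\sigma_1,\sigma_2,h)\ne0$. In the definite case, $\sigma_2=0$.

**Family (A).** The formula for $\Xi$ gives $\ker\Xi=K(\{0\}\times\mathbb R^m)=\mathcal N$. Write $w=w'+(G^{\star\top}u,0)$ with $w'\perp\mathcal N$.

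An affine constraint satisfies $c_j(x_{t+1})=(1-\bar\alpha_t)c_j(x_t)$, so it holds at every iterate. We therefore discard those coordinates of $u$.

The primal block $\Xi_{xx}$ has range $\ker G^\star$. By the curvature assumption, $\operatorname{tr}\{(\sum_ju_jQ_j\Xi)^2\}$ is a positive definite form in the remaining coordinates. Theorem 3.3 and compactness give (14) with
$$\tau_n=\sqrt n\|w'\|+\sqrt{s_n}\|u\|+s_n|u^\top H|.$$
In the definite case, the second term is negligible against the third. The width bound stated in Section 5 follows because the width is $O_P(\tau_n/n)$.

**Family (B).** Let $g=\nabla\psi(x^\star)$ and $Q=\nabla^2\psi(x^\star)$. Then
$$\psi(x_t)-\psi(x^\star)=g^\top\omega_t+\tfrac12\omega_t^\top Q\omega_t+O(M\|\omega_t\|^3),$$
and $\sum_{t<n}\|\omega_t\|^3=o(\sqrt{s_n})$ almost surely. Since $S$ and $\Lambda$ are positive definite, the variance of $W_Q$ is bounded away from zero on $\|Q\|=1$. So (14) holds with
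$$\tau_n=\sqrt n\|g\|+\sqrt{s_n}+s_n|\operatorname{tr}(Q\Lambda)|.$$
If $Q\succeq0$, then $\operatorname{tr}(Q\Lambda)\ge\lambda_{\min}(\Lambda)$, and the second term is negligible.

**Family (C).** Let $Q=\nabla^2\psi$, $e_t=x_t'-\mu$ and $\zeta_t=\xi_t-\mu$. The multiplier stays at zero, and $y_t-\psi(\mu)=\nabla\psi(\mu)^\top e_t-N_t$, where
$$e_{t+1}=(1-\beta_t)e_t+\beta_t\zeta_t,\qquad N_{t+1}=(1-\beta_t)N_t+\beta_t\big(\tfrac12e_t^\top Qe_t-e_t^\top Q\zeta_t\big),$$
and $N_0=-\frac12e_0^\top Qe_0$. Diagonalize $\Sigma^{1/2}Q\Sigma^{1/2}$, with eigenvalues $q_i$. For a suitable vector $g$,
$$X_n=\sum_i\big(g_i\mathsf L_n^{(i)}-q_i\mathsf N_n^{(i)}\big).$$
The pairs $(\mathsf L_n^{(i)},\mathsf N_n^{(i)})$ are independent copies of the partial-sum processes of $(e_t,N_t)$ in the scalar problem with $\Sigma=Q=1$.

That scalar problem satisfies Assumption 3.2 by Lemma A.1. Theorem 3.3 therefore gives
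$$\Big(\frac{\mathsf L_n}{\sqrt n},\ \frac{\mathsf N_n-s_{\lceil nr\rceil}/4}{\sqrt{s_n}}\Big)\Rightarrow\Big(W(r),\ \frac{W'(r^a)}{\sqrt8}\Big)\quad\text{in }\mathbb H^2.$$
The squared norm of the left side is a Gaussian polynomial of degree at most four. Its $L^1$ and $L^2$ norms are comparable by hypercontractivity. By the Paley–Zygmund inequality, tightness then bounds both.

Consequently the means converge to zero. The centered pair can also be coupled to its limit with mean squared error $o(1)$. Use this coupling independently for each $i$. The errors are centered and independent, so
$$X_n=\sqrt n\|g\|W+\sqrt{s_n/8}\,\|q\|W'(r^a)-\frac{s_n}4\Big(\sum_iq_i\Big)r^a+o_P(\tau_n),$$
where $\tau_n=\sqrt n\|g\|+\sqrt{s_n}\|q\|+s_n|\sum_iq_i|$. The error bound does not depend on the dimension or on $(g,q)$, which proves (14). If $\psi$ is convex, then $\|q\|\le\sum_iq_i$, and so $\sigma_2=0$.

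**Sufficiency.** The interval misses its target exactly when
$$|X_n(1)|>U\big\|X_n-\lceil nr\rceil X_n(1)/n\big\|_2.$$
By (14) and the portmanteau theorem, the upper limit of this probability is at most the probability that the limit process lies in $\mathcal E$. Theorem 4.3(c) now proves part (b).

For part (a), let $\beta\ge\beta^\star$. If $\sigma_1\ne0$, apply Theorem 4.3(a). If $\sigma_1=0$, Theorem 4.1(b) gives
$$U/2\le\Phi_{r^a}(U)\le1+U^2\|r^a-r\|_2^2.$$
Hence $U\|r^a-r\|_2>1$, and the limit lies outside $\mathcal E$.

**Necessity.** Let $\gamma_n=\gamma s_n/\sqrt n$ with $\gamma>0$.

- In (A), take $w_n=(\nabla c_j(x^\star),0)+\gamma_nw'$, where $H_j\ne0$ and $w'\notin\mathcal N$ is fixed.
- In (B), take $\psi_n(x)=\frac12\|x-x^\star\|^2+\gamma_ng^\top(x-x^\star)$ with $g\ne0$ fixed.
- In (C), take the same function in dimension one, centered at $\mu$.

As $\gamma$ varies, the limits are multiples of $W+hr^a$ with every value of $|h|>0$. The noncoverage then tends to $R(hr^a)$. If $\beta<\beta^\star$, this exceeds $p$ for some $h$, by Theorem 4.3(a). ∎
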